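# Dimension-Free Model Selection under Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When labels from a source task are used to choose among nested models for a target task, the rate of an oracle who knows the best model is in general unattainable. Without target labels, the known adaptive rate scales with the VC dimension $d$ of the smallest model that solves the *source* task. It is vacuous once $d$ exceeds the number of labels.

We show that unlabeled data can remove this dimension. If transfer distance is measured on ensembles of $k$ classifiers, then under bounded noise $d$ enters the price of adaptation only through a term that decays as $e^{-\Theta(k)}$. We prove both upper and lower bounds of this form. For threshold networks, a logarithmic $k$ amounts to measuring distance on a network that is larger by a logarithmic factor. A single learner then matches the oracle up to a dimension-free term, and also attains a rate governed by the complexity of the *target* task. It uses no target labels, and no density ratio needs to exist.

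## 1 Introduction

In transfer learning, labels from a source distribution $P$ are used to build a classifier for a target distribution $Q$. Often the source is broad and the target is narrow. The source task then requires a very large model, a small one might do for the target, and there may be no target labels with which to compare the candidates. We ask how many source labels it takes to choose well.

Hanneke, Kpotufe and Mahdaviyeh (2023), henceforth HKM, formalized this problem with a hierarchy $\mathcal H_1\subset\mathcal H_2\subset\cdots$ of classes with VC dimensions $d_i$. Assume bounded noise, and ignore logarithms and coefficients. Training at level $i$ on $n_P$ source labels gives target excess risk at most
$$\phi(i)\approx \mathcal E_Q(h^*_{P,i})+(d_i/n_P)^{1/\rho_i}.$$
Here $h^*_{P,i}$ is the best source classifier in $\mathcal H_i$, and the *transfer exponent* $\rho_i$ measures the distance from $P$ to $Q$ as seen by $\mathcal H_i$. An oracle attains $\min_i\phi(i)$. HKM proved that no adaptive learner does so in general. They also gave a learner that attains $\phi(i^*_P)$, where $i^*_P$ is the first level containing the best source classifier $h^*_P$. They left open whether structure in the hierarchy can control the gap.

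The rate $\phi(i^*_P)$ is that of learning the source task in full, so it says nothing when $d_{i^*_P}\ge n_P$. The lower bound of HKM, however, uses classes of dimension one. It does not tell us whether the source task must be learned at all. We show that it need not be.

**Main Results.** Our learner receives source labels and unlabeled data from both distributions. Let $\rho_{[k]}$ be a transfer exponent for *ensembles* of $k$ classifiers from $\mathcal H_{i^*_P}$, and let $\bar\rho=\rho_{[k]}$ for $k\asymp\log n_P$. For threshold networks indexed by size, $\bar\rho$ can be taken to be the exponent at level $O(i^*_P\log n_P)$.

• *The oracle rate, up to a dimension-free term.* Under bounded noise, a learner with no distributional knowledge achieves (Theorem 1)
$$\mathcal E_Q(\hat h)\lesssim\min_i\phi(i)+\mathcal E_Q(h^*_P)+(1/n_P)^{1/\bar\rho}.$$

• *Labels are needed only for the target's model.* If level $i^*_Q$ contains the best target classifier, the same learner achieves
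$$\mathcal E_Q(\hat h)\lesssim\mathcal E_Q(h^*_P)+(d_{i^*_Q}/n_P)^{1/\bar\rho}.$$
This can be of order $1/n_P$ while every $\phi(i)$ is of order one.

• *The dimension decays exponentially in the ensemble size.* For every hierarchy and every $k$, the price of adaptation beyond $\mathcal E_Q(h^*_P)$ is at most
$$\left(\frac{1+e^{-ck}\min\{d_{i^*_P},n_P\}}{n_P}\right)^{1/\rho_{[k]}}.$$
At $k=1$ this is the rate of HKM. The same expression with $2^{-k}$ in place of $e^{-ck}$ is a worst-case lower bound, even with known marginals (Theorem 3). An unlabeled target sample of order $d_{i^*_P}$ is also necessary (Theorem 4).

• *General source noise.* We give an adaptive tradeoff between approximation, estimation and distance (Theorem 2). Approximation error enters with the exponent $1/(1+(1-\beta)\rho)$, where $\beta$ is the noise parameter. Each term of the bound is necessary (Theorem 5).

**Related Work.** Transfer exponents are due to Hanneke and Kpotufe (2019). Their lower bounds hold with fixed marginals, so unlabeled data cannot improve the worst-case rate for a single class. The moduli in our proofs are close to those of Hanneke and Kpotufe (2024).

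The usual way to validate without target labels is importance weighting (Sugiyama et al., 2007; Cortes et al., 2010). Its analyses require a density ratio that is known or can be estimated. Weights can also be fitted by matching the two distributions over a function class (Huang et al., 2006; Mansour et al., 2009), and ours are of this kind. What we add is that a transfer exponent for small ensembles already guarantees weights of low enough variance.

Ben-David and Urner (2012) learn a simple target classifier by first learning the labeling function and then relabeling target points. They also prove that unlabeled adaptation is hard under a bounded density ratio, and Theorem 4 is a variant of that phenomenon. Closest in spirit is Wang (2023), who shows for kernel ridge regression that an inaccurate imputation model can select accurate candidates; see also Weill and Wang (2026). That analysis relies on linear structure, which VC classes lack.

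Our key lemma is a one-sided relative of the dense model theorem (Green and Tao, 2008; Reingold et al., 2008). Its proof uses promotions and demotions as in Winnow (Littlestone, 1988), and resembles the pruning of disagreement regions by Goldwasser et al. (2020). We combine pairwise tests as in Birgé (2006). Theorem 2 uses a selection rule in the style of Goldenshluger and Lepski (2011).

**Paper Organization.** Section 2 gives the setup and examples. Section 3 states the results, and Section 4 proves the main ones. The proofs for general noise are completed in the Appendix.

## 2 Preliminaries

### 2.1 Setup

**Basic Definitions.** $P$ and $Q$ are distributions on $\mathcal X\times\{\pm1\}$, with marginals $P_X,Q_X$ and risks $R_\mu(h)=\mu(h(X)\neq Y)$. We write $\mu(w)$ for the integral of $w$, and make the usual measurability assumptions.

**Model Selection Setting.** The learner uses classes $\mathcal H_1\subset\dots\subset\mathcal H_L$ with VC dimensions $d_i$, where $d_L\geq1$. It has $n_P\ge9$ labeled source examples. Fix $\delta\in(0,1/3)$ and put
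$$n=\lfloor n_P/3\rfloor,\qquad \ell_0=\log(nL/\delta),\qquad \ell_i=d_i\log n+\ell_0 .$$
In the upper bounds the learner also has $N$ unlabeled points from each marginal, where
$$N\ge C_0\,n^2\log^2 n\,\big(d_L+\log(1/\delta)\big)\tag{1}$$
and $C_0$ is a large universal constant. All samples are independent. An infinite hierarchy is truncated at a level $L$ satisfying (1).

**Definition 1 (Ensembles).** Let $\mathcal H^{[1]}=\mathcal H$. For $k\ge2$, let $\mathcal H^{[k]}$ consist of the classifiers $F(h_1(x),\dots,h_k(x))$, where $h_1,\dots,h_k\in\mathcal H$ and $F$ is a circuit of at most $3k$ linear threshold gates. These classes increase with $k$. Put $\bar{\mathcal H}=\bigcup_k\mathcal H_L^{[k]}$.

**Assumption 1 (Source noise).** Some $h^*_P\in\mathcal H_L$ minimizes $R_P$ over $\bar{\mathcal H}$. With $\mathcal E_P(h)=R_P(h)-R_P(h^*_P)$, there are $\beta\in[0,1]$ and $C_\beta\ge1$ such that
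$$P_X(h\ne h^*_P)\le C_\beta\,\mathcal E_P(h)^\beta\quad\text{for all }h\in\bar{\mathcal H}.$$
We let $i^*_P$ be the first level containing $h^*_P$.

**Assumption 2 (Target noise).** There is a classifier $h^*_Q$ such that, with $\mathcal E_Q(h)=R_Q(h)-R_Q(h^*_Q)$, we have $Q_X(h\neq h^*_Q)\le C_\beta\,\mathcal E_Q(h)$ for all $h\in\bar{\mathcal H}$.

These are Bernstein class conditions, extended to ensembles. Assumption 1 holds under Tsybakov's condition when the source Bayes classifier is in $\mathcal H_L$. Assumption 2 holds under Massart's bounded noise condition. It is stronger than what HKM require, and Remark 2 shows that our oracle inequality needs it. We do not assume covariate shift.

The constants $c,C$, and those hidden by $\lesssim$, depend only on $C_\beta$.

**Transfer Setting.**

**Definition 2.** Let $h_{\mathcal F}$ minimize $R_P$ over a class $\mathcal F$, with $h_{\mathcal F}=h^*_P$ if $h^*_P\in\mathcal F$. A pair $(C_\rho,\rho)\in[1,\infty)^2$ is a **transfer exponent** for $\mathcal F$ if
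$$R_Q(h)-R_Q(h_{\mathcal F})\le C_\rho\big(R_P(h)-R_P(h_{\mathcal F})\big)^{1/\rho}\quad\text{for all }h\in\mathcal F .$$
We write $(C_{[k]},\rho_{[k]})$ for any transfer exponent for $\mathcal H_{i^*_P}^{[k]}$, and set $C_{[k]}=\infty$ if there is none.

We use two approximation errors, both measured on the target:
$$\alpha_i=\inf_{h\in\mathcal H_i}\mathcal E_Q(h),\qquad \Delta_i=\inf_{h\in\mathcal H_i}Q_X(h\ne h^*_P).$$

### 2.2 Examples and Intuition on Ensembles

In these examples $h^*_P$ is the source Bayes classifier.

**Example 1 (Neural networks).** Let $\mathcal H_i$ be the networks with at most $i$ threshold units and any depth. Then $\mathcal H_i^{[k]}\subseteq\mathcal H_{k(i+3)}$. Classifiers on the line with at most $i$ sign changes, the running example of HKM, satisfy $\mathcal H_i^{[k]}\subseteq\mathcal H_{ki}$. In both cases $\rho_{[k]}$ can be taken to be the transfer exponent of a level of order $k\,i^*_P$.

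**Example 2 (An unknown density ratio).** Suppose $\beta=1$ and $dQ_X/dP_X\in L^{\rho/(\rho-1)}(P_X)$. Hölder's inequality gives $\rho_{[k]}=\rho$, with $C_{[k]}$ independent of $k$. The ratio may be too irregular to estimate.

**Example 3 (No density ratio).** Let $P_X$ be uniform on $[0,1]$, let $Q_X$ be the Cantor measure, and put $s=\log2/\log3$. Let labels be noiseless with $J$ sign changes. Intervals satisfy $Q_X(I)\lesssim P_X(I)^s$, so a union $A$ of $m$ intervals satisfies $Q_X(A)\lesssim m^{1-s}P_X(A)^s$. Thus $\rho_{[k]}=1/s$ and $C_{[k]}\lesssim(kJ)^{1-s}$, although the marginals are mutually singular.

To see why ensembles matter, consider comparing two candidates. The source labels on their disagreement region can mislead us, because $h^*_P$ may behave differently on a part of the region that is heavy under $P$ and light under $Q$. Unlabeled data reveal every such part that the model can express, so we discount these parts one at a time. The source mass then falls geometrically, while most of the target mass survives. What survives is described by an ensemble, so the transfer exponent keeps its source mass from becoming very small. The process must therefore stop after logarithmically many steps. At that point a single weighted average of source labels decides the comparison.

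## 3 Overview of Results

### 3.1 Upper Bounds

Let $\hat h_i$ be an empirical risk minimizer over $\mathcal H_i$ on the first $n$ source examples. Up to constants and logarithms, $\phi(i)$ bounds its target excess risk. We compete with the risk itself.

**Definition 3.** For a small enough constant $c>0$, let
$$\psi(\ell)=\mathcal E_Q(h^*_P)+\inf_{k\ge1}\,C_{[k]}\left(\frac{\ell+e^{-ck}\min\{\ell_{i^*_P},n\}}{n}\right)^{1/\rho_{[k]}}.$$

**Theorem 1 (Adaptive upper bound).** Let Assumptions 1 and 2 hold with $\beta=1$. There is a learner $\hat h\in\mathcal H_L$, given only the hierarchy, $\delta$ and the samples, such that with probability at least $1-3\delta$ both of the following hold:
$$\text{(a)}\quad\mathcal E_Q(\hat h)\lesssim\min_{i}\mathcal E_Q(\hat h_i)+\psi(\ell_0),\qquad\qquad \text{(b)}\quad\mathcal E_Q(\hat h)\lesssim\min_{i}\{\alpha_i+\psi(\ell_i)\}.$$

Taking $i=i^*_P$ and $k=1$ in (b) recovers $\phi(i^*_P)$. Taking $k=\lceil c^{-1}\log n\rceil$ removes $\ell_{i^*_P}$ and gives the first two bounds of the introduction. The size of the hierarchy then enters only through $\log L$ and the transfer distance.

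For instance, suppose $\mathcal E_Q(h^*_P)=0$ and the coefficients are bounded. Then (a) gives the full oracle rate, up to logarithms, whenever the oracle's level has $d_i\ge n^{1-\rho_i/\bar\rho}$.

For noisier sources, the learner is given an upper bound on $i^*_P$, such as $L$. It adapts to everything else.

**Theorem 2 (General source noise).** Let Assumptions 1 and 2 hold with $\beta<1$. There is a learner which, given a level $j\in[i^*_P,L]$, satisfies the following with probability at least $1-3\delta$. For all $i\le j$, all $k$, and every transfer exponent $(C_\rho,\rho)$ for $\mathcal H_j^{[k]}$,
$$\mathcal E_Q(\hat h)\lesssim\mathcal E_Q(h^*_P)+C_\rho\left[\Delta_i^{\frac1{1+(1-\beta)\rho}}+\Big(\frac{\ell_i}{n}\Big)^{\frac1{(2-\beta)\rho}}+\Big(\frac{C\log n}{k}\Big)^{\frac1{(1-\beta)\rho}}\right].$$

### 3.2 Adaptivity Gap

The term $\mathcal E_Q(h^*_P)$ is unavoidable without target labels, by Theorem 5 of HKM. All our constructions have $\mathcal E_Q(h^*_P)=0$. The learner may be improper and randomized, and $c$ is universal in this subsection.

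**Theorem 3 (Exponential decay is optimal).** For all $\rho\ge1$, $k\ge1$, $d\ge10$ and $n_P$, there are a hierarchy $\mathcal H_1\subset\mathcal H_2\subset\mathcal H_3$ with $d_3\le d+1$ and a family of noiseless pairs $(P,Q)$ such that:

(i) $(4,\rho)$ is a transfer exponent for $\mathcal H_3^{[k]}$;

(ii) $\mathbb E\min_i\mathcal E_Q(\hat h_i)\le e^{-n/128}$;

(iii) every learner, even one that knows $P_X$ and $Q_X$, has
$$\sup_{(P,Q)}\mathbb E\,\mathcal E_Q(\hat h)\ge c\left(\frac{1+2^{-k}\min\{d,n_P\}}{n_P}\right)^{1/\rho}.$$

So Theorem 1(a) is tight up to logarithms and the constant in the exponential. When $k=1$, the dimension in $\phi(i^*_P)$ cannot be removed. When $d\ge n_P$, removing it takes ensembles of size $\Omega(\log n_P)$.

**Theorem 4 (Unlabeled data are necessary).** For each $d\geq10$, the same hierarchy has a family of noiseless pairs satisfying (ii) and $Q_X\le4P_X$, with the following property. If $n_P+N\le d-5$, every learner that knows $P_X$ and has $N$ unlabeled target points satisfies $\sup\mathbb E\,\mathcal E_Q(\hat h)\ge3/8$.

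**Theorem 5 (Each term of Theorem 2 is necessary).** Fix $\beta\in[0,1)$, $\rho\ge1$, $k\geq1$, $d\geq1$, $n_P$ and $\Delta\in(0,1]$. In each case below there are a hierarchy, a level $i$, and a family of pairs with common marginals. Every pair satisfies Assumptions 1 and 2 with $C_\beta=3$, and has transfer exponent $(4,\rho)$ for $\mathcal H_L^{[k]}$. Every learner has $\sup\mathbb E\,\mathcal E_Q(\hat h)$ at least

(a) $c\,\Delta^{1/(1+(1-\beta)\rho)}$, where $d_i=1$ and $\Delta_i\le\Delta$;

(b) $c\min\{1,d/n_P\}^{1/((2-\beta)\rho)}$, where $d_i=d$ and $\Delta_i=0$;

(c) $c\,k^{-1/((1-\beta)\rho)}$, where $d_i=1$ and $\Delta_i=0$.

Part (b) also holds for $\beta=1$. It is essentially the bound of Hanneke and Kpotufe (2019).

## 4 Analysis

### 4.1 Proofs for Upper-bounds

Split the labeled data into samples $S_1,S_2,S_3$ of size $n$. Let $\hat P,\hat Q$ be the empirical measures of the *unlabeled* samples. Write $\|h-h'\|=\hat Q(h\ne h')$ and $h^*=h^*_P$. We may assume $n\ge(192C_\beta)^2$, since the right-hand sides in Theorems 1 and 2 are at least $1/n$.

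We first recall a known fact. Let $\hat R$ and $P_n$ be the empirical risk and empirical measure on $S_1$. For a suitable universal constant $c_0$, define
$$\hat{\mathcal H}_j=\Big\{h\in\mathcal H_j:\hat R(h)-\hat R(\hat h_j)\le c_0\sqrt{P_n(h\ne\hat h_j)\,\ell_j/n}+c_0\ell_j/n\Big\}.$$
Put $\epsilon_j=\min\{1,\ell_j/n\}^{1/(2-\beta)}$.

**Lemma 1 (HKM, Appendix C).** With probability at least $1-\delta$, for every $j\ge i^*_P$ we have $h^*\in\hat{\mathcal H}_j$, and $\mathcal E_P(h)\le C\epsilon_j$ for all $h\in\hat{\mathcal H}_j$.

The main construction uses only unlabeled data.

> **Algorithm 1: Weights$(f,f',j,\gamma)$**, for $f,f'\in\mathcal H_j$ with $\|f-f'\|>0$ and $\gamma\in[1/n,1]$.
>
> Let $D=\{f\ne f'\}$ and $q=\hat Q(D)$. Let $\mathcal D$ consist of the sets $D\cap\{h\ne f\}$ and $D\cap\{h\ne f'\}$ for $h\in\mathcal H_j$. Maintain an integer-valued function $z$, initially $0$, and the weights $w=2^{-z}\mathbf 1_D$.
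>
> While $\hat P(w)>1/n$ and some $E\in\mathcal D$ has $\hat P(w\mathbf 1_E)>\big(\gamma+4\hat Q(E)/q\big)\hat P(w)$:
> 1. *Demote:* set $z\leftarrow z+\mathbf 1_E$.
> 2. *Promote:* if now $\hat Q(z>0)>q/2$, set $z\leftarrow\max\{z-1,0\}$.
>
> Return $w$.

Let $D_l=D\cap\{z\le l\}$. The weights are a convex combination of indicators:
$$w=\sum_{l\ge0}2^{-l-1}\mathbf 1_{D_l}.\tag{2}$$
Whichever condition ends the loop, the output satisfies
$$\hat P(w\mathbf 1_E)\le\big(\gamma+4\hat Q(E)/q\big)\hat P(w)+1/n\quad\text{for all }E\in\mathcal D.\tag{3}$$
Write $h^*\oplus A$ for the classifier obtained by flipping $h^*$ on the set $A$.

**Lemma 2.** After $t\geq0$ rounds of Algorithm 1:

(i) $\hat Q(D_0)\ge q/2$;

(ii) $\hat P(w)\le\hat P(D)\,e^{-\gamma t/2}$;

(iii) if $j\ge i^*_P$, then $h^*\oplus D_l\in\mathcal H_j^{[t+3]}$ for every $l$.

*Proof.* (i) A round without a promotion ends with $\hat Q(z>0)\le q/2$. In a round with a promotion, a point that starts at $z=0$ also ends at $z=0$. The claim follows by induction.

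(ii) Let $E_1,\dots,E_t$ be the chosen sets, and put $\Sigma=\sum_u\hat Q(E_u)/q$. The demotions increase $\hat Q(z)$ by $q\Sigma$ in total, and each promotion decreases it by more than $q/2$. Since $z\ge0$, there are at most $2\Sigma$ promotions. Each one at most doubles $\hat P(w)$. The $u$-th demotion multiplies $\hat P(w)$ by at most $1-\gamma/2-2\hat Q(E_u)/q$. Hence
$$\hat P(w)\le\hat P(D)\,e^{-\gamma t/2-2\Sigma}\,2^{2\Sigma}\le \hat P(D)\,e^{-\gamma t/2}.$$

(iii) Let $b_u\in\{0,1\}$ indicate a promotion in round $u$. That round replaces $z$ by $\max\{0,z+\mathbf 1_{E_u}-b_u\}$. Unrolling the recursion gives
$$D_l=D\cap\bigcap_{s=1}^t\Big\{\sum_{u=s}^t(\mathbf 1_{E_u}-b_u)\le l\Big\}.\tag{4}$$
Take as inputs $f,f',h^*$ and the $t$ classifiers defining the sets $E_u$. The function $\mathbf 1_D$ is the XOR of two inputs, and on $D$ so is each $\mathbf 1_{E_u}$. An XOR is the difference of an OR gate and an AND gate, so these take $2t+2$ gates. Another $t$ gates test the partial sums, one forms the intersection, and three flip $h^*$. The total is $3t+6\le3(t+3)$. ∎

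**Unlabeled samples.** By (ii), Algorithm 1 runs for at most $K=\lceil2n\log n\rceil$ rounds. Let $\mathcal A$ contain all sets of the form (4) with $t\le K$, together with their intersections with the sets $\{h\ne f\}$ and $\{h\ne f'\}$. Here all classifiers range over $\mathcal H_L$. In particular, $\mathcal A$ contains all disagreement regions of $\mathcal H_L$.

A set in $\mathcal A$ is determined by at most $K+3$ classifiers and $O(K)$ bits. By Sauer's lemma, the growth function $\Pi$ of $\mathcal A$ satisfies $\log\Pi(2N)=O(Kd_L\log(2eN/d_L))$. The relative VC inequality (Boucheron et al., 2005, Theorem 5.1) says that, with probability at least $1-\delta/2$, the true and empirical masses of every set in $\mathcal A$ are each at most twice the other plus $O((\log\Pi(2N)+\log(1/\delta))/N)$. By (1), with probability at least $1-\delta$,
$$\mu_X(A)\le2\hat\mu(A)+\tfrac1n\quad\text{and}\quad\hat\mu(A)\le2\mu_X(A)+\tfrac1n\qquad\text{for all }A\in\mathcal A,\ \mu\in\{P,Q\}.\tag{5}$$
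By (2), these inequalities also hold for the functions $w$ and $w\mathbf 1_E$. From now on we condition on (5) and on the event of Lemma 1.

We next use the weights to compare candidates. The level $i^*_P$ is unknown, so we let higher levels overrule lower ones.

> **Algorithm 2: Select$(G,a,\mathcal J)$**, for a finite $G\subseteq\mathcal H_L$, a number $a\in(0,1]$, a set $\mathcal J$ of levels, and a labeled source sample $S$ of size $n$.
>
> For each ordered pair $g,g'\in G$ with $s=\|g-g'\|>0$, and each $j\in\mathcal J$, let $f,f'$ be points of $\hat{\mathcal H}_j$ nearest to $g,g'$. Level $j$ *rejects $g'$ against $g$* if either of the following holds.
>
> (R1) $\|f'-g'\|>s/4$.
>
> (R2) Both $\|f-g\|$ and $\|f'-g'\|$ are at most $s/4$, and for some power of two $\gamma\in[1/n,1]$ the function $w=\mathrm{Weights}(f,f',j,\gamma)$ satisfies
> $$\frac1n\sum_{(X,Y)\in S}w(X)f(X)Y>4\gamma W+12\nu,\qquad\text{where }W=\hat P(w),\ \ \nu=\sqrt{aW}+a .$$
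>
> Say that $g$ *defeats* $g'$ if some level $j$ rejects $g'$ against $g$, and no level $j'\ge j$ rejects $g$ against $g'$. Return a minimizer $\hat g$ over $G$ of
> $$V(g)=\max\{\|g-g'\|:\ g'\in G\text{ is not defeated by }g\}.$$

Two candidates cannot defeat each other. Define
$$\omega_{j,k}(\epsilon)=\sup\{Q_X(h\ne h^*):h\in\mathcal H_j^{[k]},\ \mathcal E_P(h)\le\epsilon\},\qquad m(\epsilon)=\frac{\epsilon^{1-\beta}}{3C_\beta}.$$
The next result needs no assumption on the target labels.

**Proposition 1.** Suppose $S$ is independent of $G$, $S_1$ and the unlabeled data, and $na\ge\log(|G|nL/\delta)$. Let $j$ be the smallest level of $\mathcal J$ with $j\ge i^*_P$. Let $g^*\in G$ be nearest to $h^*$. Put
$$r=\|g^*-h^*\|,\qquad\epsilon_*=a^{1/(2-\beta)},\qquad B=128\,r/m(\epsilon_*).$$
For a large enough constant $C$, put $k(\epsilon)=\lceil C\epsilon^{\beta-1}\log(2+\epsilon_j^\beta/\epsilon)\rceil$ and
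$$\Omega=\min\Big\{\omega_{j,1}(C\epsilon_j),\ \inf_{\epsilon_*\le\epsilon\le1}\omega_{j,k(\epsilon)}(C\epsilon)\Big\}.$$
With probability at least $1-\delta/(nL)$,
$$\max\{V(\hat g),\|\hat g-g^*\|\}\le\Psi:=B+8\Omega+8/n .$$
If $\mathcal J=\{j\}$, then on the same event $\|\hat g-g^*\|\le\max\{B,V(\hat g)\}$.

*Proof.* **Step 1: concentration and noise.** There are at most $|G|^2Ln$ averages in (R2), and their weights do not depend on $S$. Each summand lies in $[-1,1]$ and has second moment at most $P_X(w)\le2W+a$. By Bernstein's inequality, each average is within
$$\sqrt{4a(2W+a)}+8a/3\le5\nu$$
of its mean, except with probability $2e^{-2na}$. The total failure probability is at most $\delta/(nL)$. Assume that none of these failures occurs.

Let $p(w)=\mathbb E_P[w(X)h^*(X)Y]$, so that $p(\mathbf 1_A)=\mathcal E_P(h^*\oplus A)$. Consider weights computed at a level $j'\ge j$. By Lemma 2(iii), Assumption 1 applies to each $h^*\oplus D_l$. Also $u^\beta\le\epsilon^{\beta-1}(u+\epsilon)$ for all $u\ge0$ and $\epsilon>0$. Averaging over $l$ as in (2) gives $p(w)\ge0$ and $P_X(w)\le C_\beta\epsilon^{\beta-1}(p(w)+\epsilon)$. With (5), this yields
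$$m(\epsilon)W\le p(w)+\epsilon\qquad\text{for all }\epsilon\in[1/n,1].\tag{6}$$
It follows that
$$m(\epsilon_*)W\le2p(w)+\nu.\tag{7}$$
Indeed, if $m(\epsilon_*)W>2\epsilon_*$, then (7) follows from (6). Otherwise $m(\epsilon_*)W\le\sqrt{2\epsilon_*m(\epsilon_*)W}\le\sqrt{aW}$.

**Step 2: if $s=\|g-g^*\|>B$, no level $j'\ge j$ rejects $g^*$ against $g$.** Let $f_*$ and $f$ be the projections of $g^*$ and $g$ on $\hat{\mathcal H}_{j'}$. This set contains $h^*$, so $\|f_*-g^*\|\le r<s/4$ and $\|f_*-h^*\|\le2r$. In particular, (R1) does not reject $g^*$.

Suppose the distance conditions of (R2) hold, so that $q=\|f_*-f\|\ge s/2$. The set $E=D\cap\{h^*\ne f_*\}$ belongs to $\mathcal D$, and $4\hat Q(E)/q\le16r/s\le m(\epsilon_*)/8$. By (3) and (5),
$$2P_X(w\mathbf 1_E)\le4\gamma W+\tfrac12m(\epsilon_*)W+6/n .$$
Moreover $\mathbb E_P[wf_*Y]\ge p(w)-2P_X(w\mathbf 1_E)$. So for every $\gamma$, and for either order of the pair,
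$$\frac1n\sum_Sw(X)f_*(X)Y\ \ge\ p(w)-4\gamma W-\tfrac12m(\epsilon_*)W-11\nu.\tag{8}$$
By (7), the right side is at least $-4\gamma W-12\nu$. Since $f=-f_*$ on $D$, (R2) does not reject $g^*$ either.

**Step 3: if $s=\|g-g^*\|>\Psi$, level $j$ rejects $g$ against $g^*$.** We keep the notation of Step 2, with $j'=j$.

First suppose $\Omega=\omega_{j,1}(C\epsilon_j)$. Lemma 1 and (5) give $\|f-h^*\|\le2\Omega+1/n<s/4$. Hence $\|f-g\|\geq s-r-s/4>s/4$, and (R1) rejects $g$.

Otherwise, choose $\epsilon\in[\epsilon_*,1]$ with $s>8\,\omega_{j,k(\epsilon)}(C\epsilon)+8/n$. We may assume that (R1) does not reject $g$, so the distance conditions of (R2) hold. Choose a power of two $\gamma$ with $m(\epsilon)/64<\gamma\le m(\epsilon)/32$. It exceeds $1/n$, because $m(\epsilon)\ge n^{-1/2}/(3C_\beta)$.

Both projections lie in $\hat{\mathcal H}_j$, so $\hat P(D)\lesssim\epsilon_j^\beta$ by Lemma 1, Assumption 1 and (5). For large $C$, the number
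$$t_0=\big\lceil(2/\gamma)\log\big(2+\hat P(D)/\epsilon\big)\big\rceil$$
therefore satisfies $t_0+3\le k(\epsilon)$.

Consider the state of Algorithm 1 after any $t\le t_0$ rounds. Lemma 2(i) and (5) give
$$Q_X(D_0)\ge s/8-1/(2n)>\omega_{j,k(\epsilon)}(C\epsilon).$$
By Lemma 2(iii), $h^*\oplus D_0\in\mathcal H_j^{[k(\epsilon)]}$. The definition of $\omega$ then forces
$$p(\mathbf 1_{D_0})>C\epsilon.\tag{9}$$
If $t_0$ rounds were completed, Lemma 2(ii) would give $\hat P(D_0)\le\hat P(w)\le\epsilon$. Then $p(\mathbf 1_{D_0})\le P_X(D_0)\le3\epsilon$, contradicting (9). So the algorithm stops earlier. By (2) and (9), its output satisfies $p(w)>C\epsilon/2$.

By (8), the test (R2) rejects $g$ provided that
$$p(w)>\big(8\gamma+\tfrac12m(\epsilon_*)\big)W+23\nu.$$
Since $m(\epsilon_*)\le m(\epsilon)$, inequality (6) bounds the first term on the right by $\frac34(p(w)+\epsilon)$. Since $a\le\epsilon^{2-\beta}$, it also gives $\nu\le\sqrt{3C_\beta\,\epsilon\,(p(w)+\epsilon)}+\epsilon$. The required inequality thus follows from $p(w)>C\epsilon/2$ when $C$ is large.

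**Step 4: the tournament.** By Steps 2 and 3, $g^*$ defeats every candidate at distance more than $\Psi$. Thus $V(\hat g)\le V(g^*)\le\Psi$. If $\|\hat g-g^*\|>\Psi$, then $g^*$ defeats $\hat g$. In that case $\hat g$ does not defeat $g^*$, so $V(\hat g)>\Psi$, a contradiction.

Finally, suppose $\mathcal J=\{j\}$ and $\|\hat g-g^*\|>B$. By Step 2, $\hat g$ does not defeat $g^*$, so $\|\hat g-g^*\|\le V(\hat g)$. ∎

**From distances to risks.** For $h\in\bar{\mathcal H}$, Assumption 2 gives
$$Q_X(h\ne h^*)\le C_\beta\big(\mathcal E_Q(h)+\mathcal E_Q(h^*)\big),\qquad\mathcal E_Q(h)\le\mathcal E_Q(h^*)+Q_X(h\ne h^*).\tag{10}$$
So any transfer exponent $(C_\rho,\rho)$ for $\mathcal H_j^{[k]}$, with $j\ge i^*_P$, satisfies
$$\omega_{j,k}(\epsilon)\le C_\beta\big(2\mathcal E_Q(h^*)+C_\rho\epsilon^{1/\rho}\big).\tag{11}$$

By Haussler (1995), $\mathcal H_i$ contains a $1/n$-net $G_i$ for $\|\cdot\|$ of size at most $e(d_i+1)(2en)^{d_i}$. Put $a_i=C_0\ell_i/n$ for $0\le i\le L$. Then $na_i\ge\log(|G_i|nL/\delta)$ for $i\geq1$, and $na_0\ge\log(2nL^2/\delta)$.

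**Proof of Theorem 1.** Let $\mathcal J=\{1,\dots,L\}$. For each $i\geq1$ with $a_i\le1$, compute $\hat g_i=\mathrm{Select}(G_i,a_i,\mathcal J)$ on $S_2$. Let $G$ consist of these classifiers and $\hat h_1,\dots,\hat h_L$. Return $\hat h=\mathrm{Select}(G,a_0,\mathcal J)$, computed on $S_3$.

If $a_i>1$ for some $i\geq0$, then $\psi(\ell_i)\ge1/C_0$ and the corresponding bound is trivial. In particular, if $a_0>1$ the learner may return any classifier. With probability at least $1-3\delta$, Lemma 1, (5) and all applications of Proposition 1 hold together.

In every call we have $j=i^*_P$, $\epsilon_*=a$ and $B\lesssim r$. We claim that $\Omega\lesssim\psi(\ell_i)$ when $a=a_i$. Fix $k$, and put $\epsilon=\min\{1,a+e^{-ck}\epsilon_j\}$.

- If $k\ge1/c$, then $k(\epsilon)\le C(ck+\log3)+1\le k$ for small $c$. So $\Omega\le\omega_{j,k}(C\epsilon)$.
- If $k<1/c$, then $\epsilon_j\le3\epsilon$. So $\Omega\le\omega_{j,1}(C\epsilon_j)\le\omega_{j,k}(3C\epsilon)$.

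The claim now follows from (11).

In the first stage, $r\le2\Delta_i+2/n$ by (5), and $\Delta_i\lesssim\alpha_i+\mathcal E_Q(h^*)$ by (10). Proposition 1 gives $\|\hat g_i-h^*\|\lesssim\alpha_i+\psi(\ell_i)$. By (5) and (10), we also have $\|\hat h_i-h^*\|\lesssim\mathcal E_Q(\hat h_i)+\psi(\ell_0)$. In the second stage, Proposition 1 gives
$$\|\hat h-h^*\|\lesssim\min_{g\in G}\|g-h^*\|+\psi(\ell_0).$$
A final application of (5) and (10) proves (a) and (b). ∎

### 4.2 Proofs for Lower-bounds

**Construction.** Fix $d$ and $\tau,\theta\in(0,1/2]$. Let $T=\{\pm1\}^{2^d}$, with coordinates $x_\xi$, and let $\mathcal X=T\cup\{o,o'\}$. Let $\mu$ be the product measure on $T$ with $\mu(x_\xi=-1)=\theta$, and let $\mu_\xi=\mu(\cdot\mid x_\xi=1)$. Put
$$P_X=\tau\mu+\tfrac14\delta_{o'}+(\tfrac34-\tau)\delta_o .$$

All classifiers in the hierarchy equal $+1$ at $o$. For $\sigma\in\{\pm1\}$, let $g_\sigma$ equal $\sigma$ on $T\cup\{o'\}$. Let $h_{\sigma,\xi}(x)=\sigma x_\xi$ on $T$, and $h_{\sigma,\xi}(o')=-1$. Set
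$$\mathcal H_1=\{g_+\},\qquad\mathcal H_2=\{g_+,g_-\},\qquad\mathcal H_3=\mathcal H_2\cup\{h_{\sigma,\xi}\}_{\sigma,\xi}.$$
Since $|\mathcal H_3|<2^{d+2}$, we have $d_3\le d+1$.

Under $P_{\sigma,\xi}$, the labels at $o$ and $o'$ are $+1$ and $-1$. On $T$,
$$\mathbb E[Y\mid x]=\sigma\eta(x_\xi),\qquad\text{where }\eta(1)=\frac\theta{1-\theta},\quad\eta(-1)=-1.$$
The Bayes classifier is $h_{\sigma,\xi}$. We have $|\eta|\ge\theta$, and $\eta(x_\xi)$ has mean zero under $\mu$. For $\theta=1/2$ the labels are noiseless. Unless stated otherwise, target labels are given by $h_{\sigma,\xi}$.

A classifier that errs at $o$ has $\mathcal E_P\ge1/4$, so it satisfies the transfer inequality with $(4,\rho)$. We therefore check that inequality only for classifiers that are correct at $o$.

**Lemma 3.** Let $(\sigma,\xi)$ be uniform, and suppose $e^{n_P\tau}2^M\le2^{d-4}$. Any rule that sees $n_P$ examples from $P_{\sigma,\xi}$ and $M$ points from $\mu_\xi$ guesses $\sigma$ wrongly with probability at least $3/8$.

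*Proof.* Take as reference the law in which labels on $T$ are fair coins and the $M$ points $X'_u$ come from $\mu$. For fixed $\sigma$, the likelihood ratio under $\xi$ is
$$\Lambda_\xi=\prod_{t:X_t\in T}\big(1+\sigma Y_t\,\eta(X_{t,\xi})\big)\prod_{u\le M}\frac{\mathbf 1\{X'_{u,\xi}=1\}}{1-\theta}.$$
Coordinates are independent and $\eta$ is centered, so $\mathbb E\Lambda_\xi\Lambda_{\xi'}=1$ for $\xi\ne\xi'$. Also $\mathbb E\Lambda_\xi^2\le(1+\tau)^{n_P}2^M$. The mixture over $\xi$ therefore has $\chi^2$-divergence at most $1/16$ from the reference, and total variation at most $1/8$. So the mixtures for $\sigma=\pm1$ are within total variation $1/4$ of each other. ∎

**Lemma 4.** Let $\mathbf e\in T$ be the all-ones point, and let $Q_X=\kappa\delta_{\mathbf e}+(1-\kappa)\delta_o$ with $\kappa=(\tau\theta(1-\theta)^{k+1})^{1/\rho}$. Then $(4,\rho)$ is a transfer exponent for $\mathcal H_3^{[k]}$. If $e^{n_P\tau}\le2^{d-4}$, every learner has $\sup\mathbb E\,\mathcal E_Q(\hat h)\ge3\kappa/8$.

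*Proof.* Let $h\in\mathcal H_3^{[k]}$ be correct at $o$ and wrong at $\mathbf e$, so that $\mathcal E_Q(h)=\kappa$. On $T$, the classifiers $h$ and $h_{\sigma,\xi}$ together depend on at most $k+1$ coordinates. They disagree whenever all of these equal $1$. Hence $\mathcal E_P(h)\ge\tau\theta(1-\theta)^{k+1}=\kappa^\rho$.

The marginals do not depend on $(\sigma,\xi)$, and the label of $\mathbf e$ is $\sigma$. Apply Lemma 3 with $M=0$ to the guess $\hat h(\mathbf e)$. ∎

**Proof of Theorem 3.** We take the union of two families.

The first is that of Lemma 4, with $\theta=1/2$ and $\tau=\frac14\min\{1,d/n_P\}$. Since $e^{d/4}\le2^{d-4}$, it gives the lower bound $c(2^{-k}\min\{d,n_P\}/n_P)^{1/\rho}$.

For the second, replace $\mu$ by $\delta_{\mathbf e}$ in $P_X$, and use noiseless labels $h_{\sigma,\xi}$. Take $\tau=1/(8n_P)$, and let $Q_X$ be as in Lemma 4 but with $\kappa=\tau^{1/\rho}$. Property (i) is immediate. With probability at least $7/8$ the labeled sample misses $\mathbf e$, and then it carries no information on $\sigma$. This gives the lower bound $7\kappa/16$. The larger of the two lower bounds proves (iii).

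For (ii), note that $\mathcal E_Q(g_\sigma)=0$ and $\hat h_1=g_+$. In both families $R_P(g_+)-R_P(g_-)\ge1/8$. By Hoeffding's inequality, $\hat h_2=g_-$ with probability at least $1-e^{-n/128}$. ∎

**Proof of Theorem 4.** Take $\theta=\tau=1/2$ and $Q_X=\mu_\xi$, so that $Q_X\le4P_X$. Property (ii) holds as before. For a fresh point $X'\sim\mu_\xi$, we have $\mathbb E\,\mathcal E_Q(\hat h)=\mathbb P(\hat h(X')\ne\sigma)$. Apply Lemma 3 with $M=N+1$. ∎

**Remark 1 (Beating the oracle).** In the last construction, delete $\mathcal H_1$, and take $\sigma=+1$ and $d\ge n_P$. The source minimizer in $\mathcal H_2$ is wrong on the whole target, and $d_3\ge n_P$. So $\min_i\phi(i)$ is of order one. Given (1), Theorem 1(b) yields $\mathcal E_Q(\hat h)\lesssim\ell_0/n$.

**Remark 2 (Target noise).** Take $\theta=\tau=1/2$, $d\ge n_P+5$ and $Q_X=\kappa\mu+(1-\kappa)\delta_o\le4P_X$. Fix $b\in(0,1)$. Keep $h_{\sigma,\xi}$ as the target Bayes classifier, but let $|\mathbb E_Q[Y\mid x]|=\kappa^{1/b-1}$ where $x_\xi=-1$. Then $Q$ satisfies a Bernstein condition with exponent $b$, and $\mathcal E_Q(g_\sigma)=\kappa^{1/b}/2$. Lemma 3 with $M=1$ shows that every learner has worst-case expected excess risk at least $3\kappa/16$. Taking $\kappa$ small and then $n_P$ large, we see that Theorem 1(a) fails if Assumption 2 is weakened to any exponent $b<1$.

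## Conclusion

Choosing a model for the target does not require learning the source task. Once transfer distance is measured on ensembles of logarithmic size, the dimension of the source model can be paid for in unlabeled data. For threshold networks, these ensembles are simply a higher level of the same hierarchy. This gives a structural condition of the kind HKM asked for.

Some gaps remain. We have not determined the constant in $e^{-\Theta(k)}$, or the best dependence of the unlabeled sample size on $n_P$. For $\beta<1$, our learner needs an upper bound on $i^*_P$, and our lower bounds treat each term separately rather than a whole sequence of approximation errors.

## A Remaining Upper-bound Proofs

**Proof of Theorem 2.** Let $a$ range over the powers of two in $[a_1,1]$. If there are none, the theorem is trivial. Let $i(a)$ be the largest $i\le j$ with $a_i\le a$. On $S_2$, compute $\tilde g_a=\mathrm{Select}(G_{i(a)},a,\{j\})$, and let $V_a=V(\tilde g_a)$ be its value in that call. Return $\hat h=\tilde g_{\hat a}$, where $\hat a$ minimizes
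$$U_a=V_a+\max_{b\ge a}\big(\|\tilde g_a-\tilde g_b\|-V_b\big)_+ .$$
There are at most $n$ calls, so all the required events hold together with probability at least $1-3\delta$.

The quantity
$$B_a=\frac{129\,(2\Delta_{i(a)}+2/n)}{m(a^{1/(2-\beta)})}$$
is nonincreasing in $a$. The last assertion of Proposition 1 gives $\|\tilde g_a-h^*\|\le B_a+V_a$. By the triangle inequality, $U_a\le2(B_a+V_a)$. Now fix any $a$.

- If $\hat a\ge a$, then $\|\hat h-h^*\|\le B_a+V_{\hat a}\le B_a+U_a$.
- If $\hat a<a$, then $\|\hat h-\tilde g_a\|\le U_{\hat a}+V_a\le U_a+V_a$.

In both cases,
$$\|\hat h-h^*\|\le4(B_a+V_a).\tag{12}$$

Given $i$, $k$ and $(C_\rho,\rho)$, put
$$\epsilon=\max\Big\{\Delta_i^{\frac\rho{1+(1-\beta)\rho}},\ (\ell_i/n)^{\frac1{2-\beta}},\ (C\log n/k)^{\frac1{1-\beta}}\Big\},$$
with $C$ large. It suffices to show that $\mathcal E_Q(\hat h)\lesssim\mathcal E_Q(h^*)+C_\rho\epsilon^{1/\rho}$. This is trivial if $C_0\epsilon^{2-\beta}>1$.

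Otherwise, let $a$ be the smallest power of two that is at least $C_0\epsilon^{2-\beta}$. Then $i(a)\ge i$ and $\epsilon\le\epsilon_*\le2C_0\epsilon$. Since $\epsilon_*\ge1/n$, the third term in the definition of $\epsilon$ ensures $k(\epsilon_*)\le k$. Proposition 1 and (11) give
$$B_a+V_a\lesssim(\Delta_i+1/n)\,\epsilon^{\beta-1}+\mathcal E_Q(h^*)+C_\rho\epsilon^{1/\rho}.$$
By the choice of $\epsilon$, we have $\Delta_i\epsilon^{\beta-1}\le\epsilon^{1/\rho}$ and $\epsilon^{\beta-1}/n\le\epsilon\le\epsilon^{1/\rho}$. The theorem follows from (12), (5) and (10). ∎

## B Remaining Lower-bound Proofs

**Proof of Theorem 5.** Target labels are noiseless throughout, so Assumption 2 holds.

For (a) and (c), use the construction of Section 4.2 with dimension parameter $n_P+5$ and level $i=2$. Take $\tau=\epsilon^\beta/2$ and $\theta=\epsilon^{1-\beta}/2$, for an $\epsilon\in(0,1]$ chosen below. Suppose $h$ differs from the Bayes classifier on a $\mu$-fraction $u$ of $T$, and on source mass $v$ outside $T$. Then
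$$\mathcal E_P(h)\ge v+u\epsilon/4,\qquad P_X(h\ne h^*_P)=v+u\epsilon^\beta/2\le3\,\mathcal E_P(h)^\beta.\tag{13}$$
This verifies Assumption 1.

(a) Take $\epsilon=\Delta^{\rho/(1+(1-\beta)\rho)}$, $\kappa=\epsilon^{1/\rho}$ and $Q_X=\kappa\mu+(1-\kappa)\delta_o$. The transfer inequality holds because $\kappa u\le4(u\epsilon/4)^{1/\rho}$. Also $\Delta_2\le\kappa\theta\le\Delta$. Since $Q_X\ge(\kappa/2)\mu_\xi$, Lemma 3 with $M=1$ gives the lower bound $3\kappa/16$.

(c) Take $\epsilon=k^{-1/(1-\beta)}$, so that $\theta=1/(2k)$ and $(1-\theta)^{k+1}\ge1/4$. Lemma 4 applies with $\kappa\ge(\epsilon/16)^{1/\rho}$, and $\Delta_2=0$.

(b) Let $\mathcal X=\{o,1,\dots,d\}$, and let the only level consist of all classifiers equal to $+1$ at $o$. Put $\epsilon=\min\{1,d/n_P\}^{1/(2-\beta)}$ and $\kappa=\epsilon^{1/\rho}$. Give each point $t\in\{1,\dots,d\}$ source mass $\epsilon^\beta/(2d)$ and target mass $\kappa/d$. Put the remaining masses on $o$, with label $+1$. For $\sigma\in\{\pm1\}^d$, let $\mathbb E_P[Y\mid t]=\sigma_t\epsilon^{1-\beta}/2$, and let the target label at $t$ be $\sigma_t$.

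Both (13) and the transfer inequality hold as in (a). Changing one $\sigma_t$ changes the law of the source sample by a KL divergence of at most $n_P\epsilon^{2-\beta}/(2d)\le1/2$. By Pinsker's inequality, the total variation is at most $1/2$. Under a uniform $\sigma$, each point $t$ is therefore misclassified with probability at least $1/4$. The expected target excess risk is at least $\kappa/4$. ∎
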